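# Detecting Optimal Transport Treatment Effects: The Minimax Price of Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large an optimal transport treatment effect must be to be detectable from observational data. The analyst holds black-box estimates of the propensity score and the conditional outcome distribution, and no smoothness is assumed. A natural guess for the detection boundary is the rate of a randomized trial plus the doubly robust bias. We show that, for high-dimensional outcomes, this guess can be too small by a power of the sample size. Residual confounding limits the spatial resolution at which effects can be seen, and this adds a third term to the rate. We give matching upper and lower bounds, including the logarithmic factor, for the 1-Wasserstein distance in dimension $d\ge5$, and for the squared 2-Wasserstein distance and weakly regularized Sinkhorn treatment effects in dimension $d\ge9$. The upper bound comes from a multiscale doubly robust test with finite-sample type I error control.

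## 1 Introduction

A treatment can change the distribution of an outcome without changing its mean. Tests for such effects compare the counterfactual distributions $P_1$ and $P_0$ using observations of covariates, treatment and outcome. The comparison has been made through kernel mean embeddings (Muandet et al., 2021; Martinez Taboada et al., 2023; Luedtke & Chung, 2024) and through densities (Kennedy et al., 2023).

Agarwal & Luedtke (2026) argue for optimal transport, which measures an effect in the geometry of the outcome space. They introduce the Sinkhorn treatment effect (STE) for multivariate outcomes. For a fixed regularization parameter, they derive the null limit of a second-order one-step statistic under $n^{-1/3}$ nuisance conditions, and they prove consistency against fixed alternatives. Their work leaves open how small a transport effect can be detected, and how accurate the nuisances must be to detect it.

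Two special cases are understood. Without confounding, the boundary for $W_p^p$ in high dimension is $n^{-3p/(2d)}$ (Do Ba et al., 2011; Lee et al., 2026). For average treatment effects, black-box nuisances with errors $r$ and $s$ add exactly the doubly robust bias $rs$ to the trial rate (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024).

The boundary for transport effects is not the sum of these two answers. For example, let the propensity error be $r=n^{-\gamma}$ with $0<\gamma<1/4$, and let the outcome error satisfy $s\ge n^{-1/d}$. For $d\ge5$, we show that the boundary for $W_1(P_1,P_0)$ is
$$
rs+\big(n^{1+2\gamma}\log n\big)^{-1/d}.
$$
The second term is polynomially larger than the trial rate, and it does not depend on $s$.

**Contributions.**

1. We prove a three-term lower bound on the detection boundary, for all dimensions and nuisance error levels.
2. We construct a test that matches it up to constants when $d<2p$, and when $d>4p$ and $r\le(\log n)^{-7}$.
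3. We characterize when an observational study attains the rate of a randomized trial. The usual condition $rs=o(n^{-1/2})$ on root mean squared errors is not sufficient.
4. We show that the same boundary and the same test apply to the STE at all sufficiently small regularization levels.

## 2 Background

**Notation.** For nonnegative measures of equal mass, $W_p^p(\mu,\nu)$ is the minimum of $\int\|y-y'\|^p\,d\pi$ over their couplings. Throughout, $p\in\{1,2\}$, and $\delta_y$ is a point mass. We fix an error level $\alpha\in(0,1/2)$ and a positivity constant $\kappa\in(0,1/4]$. The constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(d,\alpha,\kappa)$. The sample size $n$ is assumed to exceed such a constant.

**Causal Setup.** We observe $n$ independent copies of $(X,A,Y)\sim P$. Here $X$ takes values in a Polish space, $A\in\{0,1\}$, and $Y\in[0,1]^d$. The propensity score satisfies $e_P(a|x)\in[\kappa,1-\kappa]$, and $Q_{a,x}$ is the law of $Y$ given $A=a$ and $X=x$. Under consistency and no unmeasured confounding, the counterfactual distributions are
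$$
P_a=\int Q_{a,x}\,dP_X(x).
$$
The null hypothesis is $P_1=P_0$. The distributions $P_X$ and $Q_{a,x}$ are unknown and may have atoms.

**Black-Box Nuisances.** We follow the structure-agnostic framework of Balakrishnan et al. (2023). A *black box* consists of a propensity estimate $\hat e(a|x)\in[\kappa,1-\kappa]$ and a Markov kernel $\hat Q_{a,x}$, such as a conditional generative model. Both are fitted on separate data and treated as fixed. Their errors are
$$
\Delta_e(x)=|e_P(1|x)-\hat e(1|x)|,\qquad \Delta_Q(x)=\max_a W_2(Q_{a,x},\hat Q_{a,x}).
$$
For $r,s\in[0,1]$ and $q\in\{2,\infty\}$, the model is
$$
\mathcal P(r,s)=\big\{P:\ \|\Delta_e\|_{L^q(P_X)}\le r,\ \|\Delta_Q\|_{L^q(P_X)}\le s\big\}.
$$

**Detection Boundary.** A possibly randomized test *detects at separation $\rho$* if it meets two requirements over $\mathcal P(r,s)$. It must reject with probability at most $\alpha$ when $P_1=P_0$, and with probability at least $1-\alpha$ when $W_p^p(P_1,P_0)\ge\rho$. The test may depend on the black box and on $(r,s)$. The detection boundary is
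$$
\rho_n^*(r,s)=\sup_{\text{black boxes}}\ \inf\{\rho:\ \text{some test detects at separation }\rho\},
$$
where the supremum also ranges over covariate spaces.

**Sinkhorn Divergence.** Let $\mathrm{OT}_\varepsilon(\mu,\nu)$ be the minimum of $\int\frac12\|y-y'\|^2d\pi+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu)$ over couplings $\pi$. The Sinkhorn divergence (Feydy et al., 2019) is
$$
S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu),
$$
and the STE is $S_\varepsilon(P_1,P_0)$.

**Tolerant Testing.** After an imperfect adjustment for confounding, the two arms agree only approximately under the null. This connects our problem to tolerant two-sample testing on a finite alphabet. Daskalakis et al. (2018) show that a constant $\chi^2$ tolerance makes that problem nearly as hard as estimation. Canonne et al. (2022) find the price of total variation tolerance up to a logarithm. Our setting requires a vanishing $\chi^2$-type tolerance. It also requires finding which tolerances confounding can produce when the covariates are observed.

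## 3 The Detection Boundary

Two quantities summarize the nuisance errors: the bias $b_p$ and an effective outcome error $\tilde s$.

| Error norm | $b_1$ | $b_2$ | $\tilde s$ |
|---|---|---|---|
| $q=2$ | $rs$ | $s\min(r,s)$ | $s$ |
| $q=\infty$ | $rs$ | $rs^2$ | $rs$ |

The *tolerance at resolution $h$* is $\tau(h)=\min\{r^2,\tilde s^2/h^2\}$. The *critical resolution* $h_*$ is the solution of
$$
nh^d=\frac{\tau(h)+n^{-1/2}}{\log(e+\sqrt n\,\tau(h))}.\tag{1}
$$
The right side is increasing in $\tau(h)$, hence nonincreasing in $h$, so the solution is unique. Substituting $h=n^{-3/(2d)}z$ and solving on each branch of $\tau$ gives
$$
h_*\asymp n^{-\frac3{2d}}+\min\left\{\Big(\frac{r^2}{n\log(e+\sqrt n\,r^2)}\Big)^{\frac1d},\ \Big(\frac{\tilde s^2}{n\log(e+n^{1/2+3/d}\tilde s^2)}\Big)^{\frac1{d+2}}\right\}.\tag{2}
$$

**Theorem 3.1 (Detection boundary).** *Let $p\in\{1,2\}$, $q\in\{2,\infty\}$ and $r,s\in[0,1]$, and put*
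$$
\bar\rho_n=n^{-1/2}+b_p+h_*^p .
$$

1. *In every dimension, $\rho_n^*(r,s)\gtrsim\bar\rho_n$.*
2. *If $d<2p$, or if $d>4p$ and $r\le(\log n)^{-7}$, then $\rho_n^*(r,s)\asymp\bar\rho_n$.*
3. *If $d\le2p$ or $d\ge4p$, then $\rho_n^*(r,s)\lesssim\bar\rho_n\log n$ for all $r$ and $s$.*

The upper bounds are proved in Appx. B and the lower bound in Appx. C.

The term $h_*^p$ has a simple interpretation. An effect that moves a constant fraction of the mass by a distance $h$ can be spread over $h^{-d}\gg n$ cells. It is then visible only in the few cells that receive several observations, and it contributes about $n^2h^d$ to a chi-square statistic. Residual confounding in more heavily occupied cells can contribute $n\tau(h)$, and sampling noise contributes $\sqrt n$. Equating these gives (1) without the logarithm. Higher-order cell counts provide the remaining gain.

Setting $r=0$ recovers the rate of a randomized trial. The next result follows from (2) and Thm. 3.1.

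**Corollary 3.2 (When confounding costs nothing).** *Let $d>4p$ and $r\le(\log n)^{-7}$. Then $\rho_n^*(r,s)=O(n^{-3p/(2d)})$ if and only if*
$$
b_p=O(n^{-3p/(2d)})\qquad\text{and}\qquad \min\{r,\ \tilde s\,n^{3/(2d)}\}=O(n^{-1/4}).
$$

When $q=2$, the second condition requires one nuisance to be accurate by itself. Take $d>4p$, $r=n^{-1/4+1/(3d)}$ and $s=n^{-1/4-2/(3d)}$. Then $rs=o(n^{-1/2})$, but the boundary exceeds the trial rate by a power of $n$.

The third term also matters under uniform error bounds. Take $p=2$, $q=\infty$, $r=s=n^{-1/8}$ and $d=10$, the dimension of the image experiment of Agarwal & Luedtke (2026). The trial rate is $n^{-3/10}$ and the bias is $n^{-3/8}$, whereas the boundary is $n^{-1/4}(\log n)^{-1/5}$.

To pass to the STE, we use a comparison that needs no regularity. It is proved in Appx. A.

**Lemma 3.3.** *For all probability measures $\mu,\nu$ on $[0,1]^d$ and all $\varepsilon>0$,*
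$$
\tfrac14W_2^2(\mu,\nu)-C\varepsilon\le S_\varepsilon(\mu,\nu)\le W_2^2(\mu,\nu)+C\varepsilon .
$$

**Corollary 3.4 (Sinkhorn treatment effects).** *Let $p=2$ and assume the conditions of Thm. 3.1(2). For every $\varepsilon\le c\bar\rho_n$, the detection boundary with $S_\varepsilon$ in place of $W_2^2$ is of order $\bar\rho_n$. A single test attains it for all these $\varepsilon$.*

Indeed, for such $\varepsilon$, Lem. 3.3 converts a separation of order $\bar\rho_n$ in either discrepancy into one in the other.

## 4 A Multiscale Doubly Robust Test

The test estimates the transport cost on a coarse grid and applies a tolerant test on each finer grid. Testing on nested grids goes back to Do Ba et al. (2011). As in Lee et al. (2026), we divide the error probability unevenly among the grids.

### 4.1 A Corrected Chi-Square Statistic

For an integer $m\ge1$ and counts $x,y$ with $N=x+y\ge2$, define
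$$
\phi_m(x,y)=\frac{(x-y)^2-N}{N-1}\left\{1+(-1)^N\binom m{N-1}\right\}.
$$
Set $\phi_m=0$ when $N\le1$. The first factor is a variant of the statistic of Chan et al. (2014). The second multiplies the signal from nearly empty cells by about $m$. It rests on Laguerre polynomials, which Orlitsky et al. (2016) also use to extrapolate from Poisson counts.

**Lemma 4.1.** *Let $N_i^\pm\sim\mathrm{Poisson}(\lambda_i^\pm)$ be independent, and put $\lambda_i=\lambda_i^++\lambda_i^-$. Then $T=\sum_i\phi_m(N_i^+,N_i^-)$ satisfies, with universal constants,*
$$
\mathbb ET\asymp\sum_i\frac{(\lambda_i^+-\lambda_i^-)^2}{\lambda_i+1/m},\qquad \operatorname{Var}T\lesssim9^m\sum_i\lambda_i .
$$

### 4.2 Construction of the Test

**Tuning.** Put
$$
\bar\tau=\tau(h_*)+n^{-1/2},\qquad L=\log(e+\sqrt n\,\tau(h_*)),\qquad m=\lceil L/2\rceil ,
$$
so that $nh_*^d=\bar\tau/L$. Let $J$ satisfy $h_*/2<2^{-J}\le h_*$. Set $j_0=J$ if $d\le2p$, and $j_0=\min\{J,\lfloor d^{-1}\log_2(n\bar\tau)\rfloor\}$ otherwise. Write $H=2^{-j_0}$. Since $\bar\tau\le2$, we have $H\asymp(n\bar\tau)^{-1/d}$ when $d>2p$.

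**Jittering and grids.** Draw $\hat Y_{ia}\sim\hat Q_{a,X_i}$ independently. To each $Y_i$ and $\hat Y_{ia}$, add independent noise with density
$$
\varphi(u)=\prod_{l=1}^d\frac2{h_*}\cos^2\Big(\frac{\pi u_l}{h_*}\Big),\qquad u\in[-h_*/2,h_*/2]^d .
$$
We keep the same symbols for the jittered points.

Draw $\Xi$ uniformly from $[0,1)^d$. For $j\ge0$, let $\mathcal D_j$ be the dyadic cubes of side $2^{-j}$, shifted by $\Xi$. We retain only the level-0 cubes that meet $[-1,2]^d$, together with their descendants, so $|\mathcal D_j|\lesssim2^{jd}$. Let $R$ send each point to the center of its cube in $\mathcal D_{j_0}$, and let it act on measures by pushforward. For a signed measure $\gamma$, define
$$
\|\gamma\|_j=\sum_{D\in\mathcal D_j}|\gamma(D)|,\qquad \|\gamma\|_{\mathcal T}=\sum_{j=0}^{j_0}2^{-jp}\|\gamma\|_j .
$$
If $\gamma$ has total mass zero, let $\|\gamma\|_{\rm KR}$ be the supremum of $\int f\,d\gamma$ over 1-Lipschitz $f$.

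**Fine scales.** Draw $N\sim\mathrm{Poisson}(n/2)$, and do not reject if $N>n$. For each $i\le N$, choose $a\in\{0,1\}$ and one row of the following table, uniformly at random. This produces at most one signed point.

| Point | Sign | Probability of keeping it |
|---|---|---|
| $Y_i$ | $2a-1$ | $\kappa\,1\{A_i=a\}/\hat e(a\mid X_i)$ |
| $\hat Y_{ia}$ | $2a-1$ | $\kappa$ |
| $\hat Y_{ia}$ | $1-2a$ | $\kappa\,1\{A_i=a\}/\hat e(a\mid X_i)$ |

Let $N_D^\pm$ count the kept points of each sign in $D$, and put $T_j=\sum_{D\in\mathcal D_j}\phi_m(N_D^+,N_D^-)$.

**Coarse scale.** Form the plug-in and doubly robust empirical measures
$$
\hat\Pi_a=\frac1n\sum_i\delta_{\hat Y_{ia}},\qquad \hat M_a=\hat\Pi_a+\frac1n\sum_i\frac{1\{A_i=a\}}{\hat e(a|X_i)}\big(\delta_{Y_i}-\delta_{\hat Y_{ia}}\big).
$$
The coarse statistic $V$ is defined in three cases.

- **(i)** If $p=1$, let $V=\|R(\hat M_1-\hat M_0)\|_{\rm KR}$.
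- **(ii)** If $p=q=2$ and $r\le s$, let $V=\|\hat M_1-\hat M_0\|_{\mathcal T}$.
- **(iii)** Otherwise, put $\ell=1/\kappa$ if $q=2$ and $\ell=r/\kappa$ if $q=\infty$. Among nonnegative measures of mass $1+2\ell$ on the cube centers, let $\tilde G_a$ be closest in $\|\cdot\|_{\mathcal T}$ to $\hat G_a=R(\hat M_a+\ell\hat\Pi_1+\ell\hat\Pi_0)$. Let $V=W_2^2(\tilde G_1,\tilde G_0)$.

The common background in case (iii) absorbs the negative part of the doubly robust measure. This is what allows a bias smaller than $rs$.

**Decision.** Put
$$
z_n=b_p+H^p\sqrt{\bar\tau}+n^{-1/2}\sum_{j=0}^{j_0}2^{j(d/2-p)} .
$$
For a sufficiently large constant $C_1$, reject if
$$
V>C_1z_n\qquad\text{or}\qquad T_j>C_1(1+J-j)\,n\bar\tau\ \text{ for some }j_0\le j\le J .
$$

**Computational complexity.** The test uses two draws from the outcome model per unit. The fine statistics are sums over occupied cubes. The coarse statistic requires linear programs on $O(n^{3/2})$ grid points, so the running time is polynomial in $n$.

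## 5 Conclusion

Confounding affects transport-based tests in two ways. It creates the familiar bias, and it limits the resolution at which an effect can be seen. In high dimension the second cost can dominate.

The results have limitations. For $(p,d)\in\{(1,3),(2,5),(2,6),(2,7)\}$, the lower bound holds, but we do not know whether it is sharp. The boundary for the STE with $\varepsilon\gg\bar\rho_n$ is not determined here. Finally, the test needs upper bounds on the nuisance errors, and its constants are not optimized for practical use.

# Appendix

## A Transport Inequalities

### A.1 Dyadic bounds

Let $\mu,\nu$ be probability measures on the union of the retained cubes. For every $J'\ge0$, Prop. 1 of Weed & Bach (2019) gives
$$
W_p^p(\mu,\nu)\lesssim2^{-J'p}+\sum_{j=0}^{J'}2^{-jp}\|\mu-\nu\|_j .\tag{3}
$$
Apply this to rounded measures, let $J'\to\infty$, and rescale the mass. For nonnegative $\mu,\nu$ of equal mass and $\gamma$ of total mass zero, we obtain
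$$
W_p^p(R\mu,R\nu)\lesssim\|\mu-\nu\|_{\mathcal T},\qquad \|R\gamma\|_{\rm KR}\lesssim\|\gamma\|_{\mathcal T}\quad\text{if }p=1.\tag{4}
$$

We use the random shift as in Indyk & Thaper (2003). Two points $y,y'$ fall in different cubes of $\mathcal D_j$ with probability at most $2^j\sqrt d\,\|y-y'\|$. Also, $\|Ry-Ry'\|\le\|y-y'\|+\sqrt dH$. Integrating against an optimal coupling of probability measures $\mu,\nu$ gives
$$
\mathbb E_\Xi\|\mu-\nu\|_j\lesssim2^jW_2(\mu,\nu),\qquad \mathbb E_\Xi W_p^p(R\mu,R\nu)\lesssim W_2^p(\mu,\nu)+H^{p-1}W_2(\mu,\nu).\tag{5}
$$

**Lemma A.1 (Joining coarse and fine scales).** *For probability measures $\mu,\nu$,*
$$
W_p^p(\mu,\nu)\lesssim W_p^p(R\mu,R\nu)+\sum_{j=j_0}^J2^{-jp}\|\mu-\nu\|_j+2^{-Jp}.
$$

*Proof.* Let $\tilde\nu=\sum_{D\in\mathcal D_{j_0}}\mu(D)\,\nu(\cdot|D)$, where $\nu(\cdot|D)$ is any probability measure on $D$ if $\nu(D)=0$. Then $\tilde\nu$ and $\nu$ are mixtures of the same components. Lift an optimal coupling of $R\mu=R\tilde\nu$ and $R\nu$, leaving unmoved the mass that stays in its cube. Points in distinct cubes are at most $1+\sqrt d$ times as far apart as the centers. Hence $W_p^p(\tilde\nu,\nu)\lesssim W_p^p(R\mu,R\nu)$.

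The total variation norm of $\tilde\nu-\nu$ equals $\|\mu-\nu\|_{j_0}$. Therefore $\|\mu-\tilde\nu\|_j\le2\|\mu-\nu\|_j$ for $j>j_0$, while $\|\mu-\tilde\nu\|_j=0$ for $j\le j_0$. Apply (3) to $(\mu,\tilde\nu)$ and use the triangle inequality. ∎

### A.2 Removing a common background

Adding the same mass to two measures can greatly reduce their $W_2$ distance. The next lemma limits this reduction when the added mass lies close to the measures themselves.

**Lemma A.2.** *Let $\mu_0,\mu_1$ be probability measures on the centers of $\mathcal D_{j_0}$, and let $0\le\ell\le1/\kappa$. Suppose a measure $\xi$ on the centers has a coupling with $\ell(\mu_0+\mu_1)$ under which the integral of $\|y-y'\|^21\{\|y-y'\|>2\sqrt dH\}$ is at most $\upsilon$. Then*
$$
W_2^2(\mu_1,\mu_0)\lesssim W_2^2(\mu_1+\xi,\mu_0+\xi)+\upsilon+H^2\|\mu_1-\mu_0\|_{j_0}.\tag{6}
$$

*Proof.* Write the given coupling as $\xi(y)K(y,\cdot)$. The Markov kernel
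$$
K_a(y,\cdot)=\frac{\mu_a(y)\delta_y+\xi(y)K(y,\cdot)}{\mu_a(y)+\xi(y)}
$$
sends $\mu_a+\xi$ to $\mu_a+\ell(\mu_0+\mu_1)$. Let $\pi$ be an optimal coupling of $\mu_1+\xi$ and $\mu_0+\xi$. Given $(y_1,y_0)$ from $\pi$, draw $(y_1',y_0')$ from a maximal coupling of $K_1(y_1,\cdot)$ and $K_0(y_0,\cdot)$. Whenever $\pi(y,y)>0$,
$$
\pi(y,y)\,\mathrm{TV}\big(K_1(y,\cdot),K_0(y,\cdot)\big)\le\frac{\pi(y,y)\,\xi(y)\,|\mu_1(y)-\mu_0(y)|}{(\mu_1(y)+\xi(y))(\mu_0(y)+\xi(y))}\le|\mu_1(y)-\mu_0(y)| .
$$
Distinct centers are at least $H$ apart. So the event $y_1'\ne y_0'$ has mass at most
$$
H^{-2}W_2^2(\mu_1+\xi,\mu_0+\xi)+\|\mu_1-\mu_0\|_{j_0}.
$$
On this event, use
$$
\|y_1'-y_0'\|^2\le3\big(\|y_1-y_0\|^2+\|y_1-y_1'\|^2+\|y_0-y_0'\|^2\big).
$$
Each of the last two squared distances is at most $4dH^2$ plus a term whose integral is at most $\upsilon$.

Write $\mu_t=(1-t)\mu_0+t\mu_1$, $u=\ell/(1+2\ell)$ and $v=1-u$. We have bounded $W_2^2(\mu_u,\mu_v)$ by a constant times the right side of (6). Convexity of $W_2^2$ gives
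$$
W_2(\mu_0,\mu_u)\le\sqrt{u/v}\;W_2(\mu_0,\mu_v),\qquad W_2(\mu_v,\mu_1)\le\sqrt u\;W_2(\mu_0,\mu_1).
$$
Two triangle inequalities then yield
$$
(1-\sqrt{u/v})(1-\sqrt u)\,W_2(\mu_0,\mu_1)\le W_2(\mu_u,\mu_v).
$$
This proves (6), because $u/v\le1/(1+\kappa)$ and $u<1/2$. ∎

### A.3 Comparison with the Sinkhorn divergence

*Proof of Lem. 3.3.* Let $[y]=\lfloor y/\sqrt\varepsilon\rfloor\in\mathbb Z^d$, and let $\operatorname{Ent}$ denote Shannon entropy. For $U\sim\mu$ and $U'\sim\nu$, put $E(\mu,\nu)=\frac12(\operatorname{Ent}[U]+\operatorname{Ent}[U'])$. Under any coupling $\pi$, data processing gives
$$
\mathrm{KL}(\pi\,|\,\mu\otimes\nu)\ge I([U];[U'])\ge E(\mu,\nu)-\operatorname{Ent}([U]-[U']).
$$
Gibbs' inequality against the distribution proportional to $e^{-\|z\|^2/8}$ on $\mathbb Z^d$ gives
$$
\operatorname{Ent}([U]-[U'])\le\tfrac18\mathbb E\|[U]-[U']\|^2+C\le\tfrac1{4\varepsilon}\mathbb E\|U-U'\|^2+C'.
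$$

For an upper bound, use the block approximation of Carlier et al. (2017). Start from an optimal coupling for $W_2$, and resample $U$ and $U'$ independently from their marginals conditioned on their cells. The new coupling has relative entropy $I([U];[U'])\le E(\mu,\nu)$. Its cost is at most $\frac12(W_2+2\sqrt{d\varepsilon})^2$. Together, the two bounds give
$$
\tfrac14W_2^2(\mu,\nu)-C\varepsilon\le\mathrm{OT}_\varepsilon(\mu,\nu)-\varepsilon E(\mu,\nu)\le W_2^2(\mu,\nu)+C\varepsilon .
$$
Apply this to $(\mu,\nu)$, $(\mu,\mu)$ and $(\nu,\nu)$. The entropies cancel in $S_\varepsilon$. ∎

## B Upper Bounds

### B.1 The corrected statistic

*Proof of Lem. 4.1.* Consider one cell with $\lambda>0$, and put $\theta=(\lambda^+-\lambda^-)/\lambda$. Given the total count $N$, the mean of $(N^+-N^-)^2-N$ is $N(N-1)\theta^2$. The factor in braces in $\phi_m$ vanishes at $N=1$. Using $\mathbb E[Nf(N)]=\lambda\,\mathbb Ef(N+1)$, we get
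$$
\mathbb E\phi_m=\lambda\theta^2\Big\{1-\mathbb E\Big[(-1)^N\binom mN\Big]\Big\}=\lambda\theta^2\{1-e^{-\lambda}\mathcal L_m(\lambda)\},
$$
where $\mathcal L_m(\lambda)=\sum_j\binom mj(-\lambda)^j/j!$ is the Laguerre polynomial. Its Bessel representation (Szegő, 1975, Eq. 5.4.1) is
$$
e^{-\lambda}\mathcal L_m(\lambda)=\mathbb E\,J_0(2\sqrt{\lambda Z}),\qquad Z\sim\mathrm{Gamma}(m+1,1).
$$
Near zero, $J_0(2\sqrt u)=1-u+O(u^2)$. Also, $J_0<1$ on $(0,\infty)$ and $J_0\to0$ at infinity. Thus $1-J_0(2\sqrt u)\asymp\min(1,u)$. Since $\mathbb EZ=m+1$ and $\mathbb EZ^2\le2(\mathbb EZ)^2$, the Jensen and Paley–Zygmund inequalities give $\mathbb E\min(1,\lambda Z)\asymp\min(1,\lambda m)$. This proves the claim for the mean.

For $N\ge2$, the first factor of $\phi_m$ equals $N-4xy/(N-1)$ and has absolute value at most $N$. Increasing $x$ by one changes it by $1-4y(y-1)/\{N(N-1)\}\in[-3,1]$. The binomial correction vanishes for $N>m+1$, so it contributes at most $(m+1)2^m$ in absolute value. Hence every one-step increment of $\phi_m$ is $O(3^m)$.

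For $N\sim\mathrm{Poisson}(\lambda)$, the Poincaré inequality states that $\operatorname{Var}f(N)\le\lambda\,\mathbb E\{f(N+1)-f(N)\}^2$ (Klaassen, 1985). Tensorizing it gives the variance bound. ∎

### B.2 Fine scales

In the rest of Appx. B, the symbols $Q_{a,x}$, $\hat Q_{a,x}$ and $P_a$ denote the jittered distributions, while $\Delta_Q$ remains the original error. Jittering preserves the null and does not increase Wasserstein distances. It changes $W_p(P_1,P_0)$ by at most $\sqrt d\,h_*$.

Put $w_a(x)=e_P(a|x)/\hat e(a|x)$, so that $\kappa\le w_a\le1/\kappa$ and $|w_a-1|\le\Delta_e/\kappa$. Let $\Pi_a=\mathbb E\hat\Pi_a$ and $M_a=\mathbb E\hat M_a$. The bias measure is
$$
B_a=M_a-P_a=\int(w_a(x)-1)(Q_{a,x}-\hat Q_{a,x})\,dP_X(x).\tag{7}
$$

Extend the sample to an infinite sequence. This affects the test only on the event $N>n$, whose probability is at most $e^{-cn}$. By Poisson thinning, the positive and negative points form independent Poisson processes with intensities $(\kappa n/12)\Gamma^\pm$, where
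$$
\Gamma^+=\int(w_1Q_{1,x}+\hat Q_{1,x}+w_0\hat Q_{0,x})\,dP_X,\qquad \Gamma^-=\int(w_0Q_{0,x}+\hat Q_{0,x}+w_1\hat Q_{1,x})\,dP_X .
$$
Thus $\Gamma^+-\Gamma^-=M_1-M_0$. The sum $\Gamma=\Gamma^++\Gamma^-$ has bounded mass and dominates $\kappa(P_a+\Pi_a)$.

**Lemma B.1 (Residual confounding).** *For every $P\in\mathcal P(r,s)$, every shift and every $j$,*
$$
\sum_{D\in\mathcal D_j}\frac{B_a(D)^2}{\Gamma(D)}\lesssim\tau(h_*),\qquad \|B_a\|_j\lesssim\sqrt{\tau(h_*)} .
$$

*Proof.* Since $\int\|\nabla\sqrt\varphi\|^2\lesssim h_*^{-2}$, the squared Hellinger distance between translates of $\varphi$ by $y$ and $y'$ is $O(\|y-y'\|^2/h_*^2)$. Joint convexity and data processing give
$$
\sum_{D\in\mathcal D_j}\frac{\{Q_{a,x}(D)-\hat Q_{a,x}(D)\}^2}{Q_{a,x}(D)+\hat Q_{a,x}(D)}\le2\sum_{D\in\mathcal D_j}\Big(\sqrt{Q_{a,x}(D)}-\sqrt{\hat Q_{a,x}(D)}\Big)^2\lesssim\min\Big\{1,\frac{\Delta_Q(x)^2}{h_*^2}\Big\},
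$$
where $0/0=0$. By (7) and the Cauchy–Schwarz inequality,
$$
B_a(D)^2\le(P_a+\Pi_a)(D)\int(w_a-1)^2\,\frac{\{Q_{a,x}(D)-\hat Q_{a,x}(D)\}^2}{Q_{a,x}(D)+\hat Q_{a,x}(D)}\,dP_X .
$$
The sum in the lemma is therefore at most $C\int\Delta_e^2\min\{1,\Delta_Q^2/h_*^2\}\,dP_X$. This integral is at most $\tau(h_*)$ for both values of $q$. Another application of Cauchy–Schwarz gives the second claim. ∎

### B.3 Coarse scale

**Lemma B.2.** *For every $P\in\mathcal P(r,s)$ there is a random variable $\mathcal E\ge0$ with $\mathbb E\mathcal E\lesssim z_n$ such that*
$$
W_p^p(RP_1,RP_0)\lesssim V+\mathcal E+H^p\|P_1-P_0\|_{j_0}.
$$
*If $P_1=P_0$, then also $V\lesssim\mathcal E$.*

*Proof.* Given $\Xi$, the variances of $\hat M_a(D)$ and $\hat\Pi_a(D)$ are $O((P_a+\Pi_a)(D)/n)$. Cauchy–Schwarz at each level gives
$$
\mathbb E\|\hat M_a-M_a\|_{\mathcal T}+\mathbb E\|\hat\Pi_a-\Pi_a\|_{\mathcal T}\lesssim n^{-1/2}\sum_{j\le j_0}2^{j(d/2-p)}\le z_n .\tag{8}
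$$
We also have $\int\Delta_e\Delta_Q\,dP_X\le rs$.

*Case (i).* Take $\mathcal E=\sum_a\|R(\hat M_a-P_a)\|_{\rm KR}$. By (5) and (7), $\mathbb E\|RB_a\|_{\rm KR}\lesssim rs=b_1$. The claims follow from (4), (8) and Kantorovich duality.

*Case (ii).* Take $\mathcal E=\sum_a\|\hat M_a-P_a\|_{\mathcal T}$. By (5) and (7), $\mathbb E\|B_a\|_{\mathcal T}\lesssim rs\sum_j2^{-j}\lesssim b_2$. The claims follow from (4) and (8).

*Case (iii).* Here $|w_a-1|\le\ell$ almost surely, $\ell s^2\lesssim b_2$, and $\int\Delta_e\Delta_Q^2\,dP_X\le b_2$. Put $\xi=\ell R(\Pi_1+\Pi_0)$ and $G_a=RM_a+\xi$.

For almost every $x$, the measure $w_aQ_{a,x}+(1-w_a+\ell)\hat Q_{a,x}$ is nonnegative. It is obtained from $Q_{a,x}+\ell\hat Q_{a,x}$ by transferring mass $|w_a-1|$ from one component to the other. Hence $G_a$ is nonnegative, and (5) gives
$$
\mathbb EW_2^2(G_a,RP_a+\xi)\le\int|w_a-1|\;\mathbb E_\Xi W_2^2(RQ_{a,x},R\hat Q_{a,x})\,dP_X\lesssim b_2+Hrs .
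$$
If $\tau(h_*)=r^2$, then $Hrs\le rs^2+rH^2\le b_2+H^2\sqrt{\bar\tau}$. Otherwise $rs\le\tilde s=h_*\sqrt{\tau(h_*)}\le2H\sqrt{\bar\tau}$. In both cases $Hrs\lesssim z_n$.

By (4) and the definition of $\tilde G_a$, we have $W_2^2(\tilde G_a,G_a)\lesssim\|\hat G_a-G_a\|_{\mathcal T}$. With (8), this shows that
$$
\mathcal E=\sum_aW_2^2(\tilde G_a,RP_a+\xi)+\ell s^2
$$
has expectation $O(z_n)$. The triangle inequality gives $V\lesssim\mathcal E$ under the null. In general it gives $W_2^2(RP_1+\xi,RP_0+\xi)\lesssim V+\mathcal E$.

Finally, $W_2^2(\Pi_a,P_a)\le s^2$. Round the corresponding optimal couplings. If $\|Ry-Ry'\|>2\sqrt dH$, then $\|Ry-Ry'\|\le2\|y-y'\|$. So Lem. A.2 applies with $\upsilon=8\ell s^2$, which completes the proof. ∎

### B.4 Level and power

*Proof of Thm. 3.1(2) and (3).* Write $u_j=1+J-j$. Since $3^m\le3e^L\lesssim\sqrt n\,\bar\tau$, Lem. 4.1 gives $\operatorname{Var}(T_j\,|\,\Xi)\lesssim(n\bar\tau)^2$. Note that $\sum_ju_j^{-2}<2$. By the Chebyshev and Markov inequalities, there is an event $\Omega$ of probability at least $1-\alpha$ on which
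$$
N\le n,\qquad\mathcal E\lesssim z_n,\qquad|T_j-\mathbb E(T_j\,|\,\Xi)|\lesssim u_j\,n\bar\tau\quad(j_0\le j\le J).
$$

**Step 1: Type I error.** Under the null, $\Gamma^+-\Gamma^-=B_1-B_0$. Lems. 4.1 and B.1 give $\mathbb E(T_j\,|\,\Xi)\lesssim n\bar\tau$. Lem. B.2 gives $V\lesssim z_n$ on $\Omega$. For $C_1$ large enough, the test does not reject on $\Omega$.

**Step 2: Power.** Take any $P\in\mathcal P(r,s)$. Suppose that $\Omega$ occurs and the test does not reject. By Lem. 4.1 and Cauchy–Schwarz,
$$
\frac{n^2\|M_1-M_0\|_j^2}{n+2^{jd}/m}\lesssim\mathbb E(T_j\,|\,\Xi)\lesssim u_j\,n\bar\tau .
$$
Since $\bar\tau/(nm)\asymp h_*^d\asymp2^{-Jd}$, this and Lem. B.1 imply
$$
\|P_1-P_0\|_j\lesssim\sqrt{u_j}\,\big(\sqrt{\bar\tau}+2^{-(J-j)d/2}\big),\qquad j_0\le j\le J .
$$
Insert this bound into Lems. A.1 and B.2. When $d>2p$, the series $\sum_j\sqrt{u_j}\,2^{-(J-j)(d/2-p)}$ is bounded. When $d\le2p$, only $j=J$ occurs. We obtain
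$$
W_p^p(P_1,P_0)\lesssim z_n+H^p\sqrt{u_{j_0}\bar\tau}+h_*^p .\tag{9}
$$
Undoing the jitter changes only the constant. Both sides of (9) are deterministic. So whenever the effect exceeds a large multiple of the right side, the test rejects on $\Omega$.

**Step 3: The rate.** If $d\le2p$, then $H\le h_*$ and $u_{j_0}=1$. The sum in $z_n$ is $O(1)$ for $d<2p$ and $O(\log n)$ for $d=2p$, as required.

If $d\ge4p$, then $z_n\lesssim b_p+H^p\sqrt{\bar\tau}$ and $H/h_*\asymp(L/\bar\tau^2)^{1/d}$. Both $L$ and $u_{j_0}$ are $O(\log n)$, so
$$
H^p\sqrt{u_{j_0}\bar\tau}\lesssim h_*^p\,(\log n)^{3/4}\,\bar\tau^{1/2-2p/d}.
$$
This proves part (3). If $d>4p$, the last exponent is at least $1/18$. If also $r\le(\log n)^{-7}$, then $\bar\tau\lesssim(\log n)^{-14}$, and the right side is $O(h_*^p)$. This proves part (2). ∎

## C Lower Bounds

It suffices to bound $\rho_n^*$ below by each of the three terms of $\bar\rho_n$ separately.

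### C.1 Confounding that the sample cannot reveal

We use random sign perturbations of the kind found in Robins et al. (2009) and Balakrishnan et al. (2023). The covariate is a pair $x=(w,v)$. The stratum $w$ has law $\pi$ on a finite set, and $v$ is independent and uniform on $[0,1]$.

Each stratum has two outcome distributions $F_w^\pm$ and a number $t_w\in[-1,1]$. Write
$$
F_w[t]=\tfrac{1+t}2F_w^++\tfrac{1-t}2F_w^-,\qquad\bar a=2a-1 .
$$
The black box is $\hat e=1/2$ and $\hat Q_{a,x}=F_w[\bar at_w]$. Let $P^\pi$ be the distribution under which it is exactly correct.

Take $\beta_w\in[0,1/2]$ and $\gamma_w$ with $|t_w|+\frac32|\gamma_w|\le1$. For $U:[0,1]\to\{\pm1\}$ with integral zero, define $P^{\pi,U}$ by
$$
e(a|x)=\tfrac12\{1+\bar a\beta_wU(v)\},\qquad Q_{a,x}=F_w\big[\bar at_w+\gamma_w\{U(v)-\bar a\beta_w\}\big].
$$
Its propensity score lies in $[1/4,3/4]$, and its counterfactual distributions are
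$$
P_a=\sum_w\pi_w\,F_w[\bar a(t_w-\gamma_w\beta_w)].\tag{10}
$$

**Lemma C.1.** *The law $(P^\pi)^{\otimes n}$ is a total variation limit of mixtures over $U$ of $(P^{\pi,U})^{\otimes n}$.*

*Proof.* Split $[0,1]$ into $I$ equal intervals. Give $U$ an independent fair sign on the left half of each interval, and the opposite sign on the right half. Outside an event of probability at most $n^2/I$, the sampled values of $v$ lie in distinct intervals. Their signs are then independent and fair. For a fair sign $U$, we have $\mathbb E(1+\bar a\beta U)(U-\bar a\beta)=0$, so $\mathbb E\{e(a|x)Q_{a,x}\}=\frac12F_w[\bar at_w]$. Let $I\to\infty$. ∎

Consequently, any bound on a test's rejection probability that holds under every $P^{\pi,U}$ also holds under $P^\pi$.

### C.2 The parametric and bias terms

For the parametric term, use two strata with $t_w=\pm1$. In both, let $F^\pm$ be the same two point masses at distance one. If $\pi=(\frac{1+u}2,\frac{1-u}2)$ with $0\le u\le1$, then $W_p^p(P_1,P_0)=u$ under $P^\pi$. The sample has Kullback–Leibler divergence at most $nu^2$ from the case $u=0$. Pinsker's inequality gives $\rho_n^*\gtrsim n^{-1/2}$.

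For the bias term, assume $rs>0$. Put $u=\max(r,s)$ if $q=2$, and $u=1$ if $q=\infty$. Use two strata with $t_w=0$.

- The first has probability $u^2$. Its distributions $F^\pm$ are point masses at distance $s/u$, and it has $\beta=r/(2u)$ and $\gamma=1/2$.
- The second has $\beta=\gamma=0$, and its outcome always equals one of those two points.

The null holds under $P^\pi$. Every $P^{\pi,U}$ belongs to $\mathcal P(r,s)$, and by (10) it has
$$
W_p^p(P_1,P_0)=\frac{ur}4\Big(\frac su\Big)^p=\frac{b_p}4 .
$$
Lem. C.1 gives $\rho_n^*\ge b_p/4$.

### C.3 The resolution term

We hide a signal in lightly occupied sites behind heavily occupied ones, an idea of Batu et al. (2000). We match moments by duality, following Wu & Yang (2016) and Canonne et al. (2022).

Write $\tau=\tau(h_*)$, and let $\bar\tau$ and $L$ be as in Sec. 4.2. Define
$$
(m_0,r_0,s_0)=\begin{cases}(\tau,\,1,\,1),&q=2,\\(1,\,r,\,\min\{1,s/h_*\}),&q=\infty,\end{cases}\qquad\vartheta=r_0s_0 .
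$$
Then $\tau=m_0\vartheta^2$. Moreover, the model allows errors $\Delta_e\le r_0$ and $\Delta_Q\le s_0h_*$ that vanish outside a set of probability $m_0$.

Let $c_0>0$ be a small constant, chosen at the end. Implicit constants in this subsection do not depend on it. Put
$$
\eta=c_0\bar\tau/L,\qquad h=\tfrac13(c_0/7)^{1/d}h_* .
$$

**Step 1: Sites.** Place $k\ge(3h)^{-d}=7n/\eta$ segments of length $h$ in the cube, at mutual distance at least $h$. Site $i$ has two strata, $(i,+)$ and $(i,-)$, with $t_{(i,\pm)}=\pm1/8$. In both strata, $F_i^\pm$ are the uniform distributions on the two halves of segment $i$.

Given $\lambda_i\ge0$ and $\theta_i\in[-1,1]$, let
$$
\pi_i=\frac{\lambda_i}{\sum_l\lambda_l},\qquad\pi_{(i,\pm)}=\pi_i\,\frac{1\pm\theta_i}2 .
$$
Under $P^\pi$, we have $P_a=\sum_i\pi_iF_i[\bar a\theta_i/8]$. On segment $i$, let $f$ be $\operatorname{sign}(\theta_i)$ times the signed distance from the midpoint, oriented toward $F_i^+$. This function is 1-Lipschitz on the union of the segments. Hence
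$$
W_p(P_1,P_0)\ge\int f\,d(P_1-P_0)=\frac h{16}\sum_i\pi_i|\theta_i| .\tag{11}
$$

Call the parameters *explicable* if $|\theta_i|\le\vartheta$ for all $i$ and $\sum_{i:\theta_i\ne0}\pi_i\le m_0$. In this case confounding can cancel the effect. In both strata of each site with $\theta_i\ne0$, take $\beta_w=r_0/2$ and $\gamma_w=\theta_i/(4r_0)$. Elsewhere take $\beta_w=\gamma_w=0$. By (10), every $P^{\pi,U}$ satisfies the null.

These distributions also belong to the model. Since $|\gamma_w|\le s_0/4$, all arguments of $F_i[\cdot]$ lie in $[-1/2,1/2]$. On this range the densities are at least $1/(2h)$. The distribution functions of $F_i[t]$ and $F_i[t']$ differ by at most $|t-t'|/2$, so $W_2(F_i[t],F_i[t'])\le h|t-t'|$. Thus $\Delta_Q\le s_0h_*$ and $\Delta_e\le r_0$, and both vanish outside a set of probability $m_0$. By Lem. C.1,
$$
\text{a level-}\alpha\text{ test rejects with probability at most }\alpha\text{ under every explicable }P^\pi.\tag{12}
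$$

**Step 2: Moment matching.** Let $g_{\lambda,\theta}(x,y)$ be the joint mass function of two counts generated as follows. Draw $\Theta=\pm\theta$ with a fair sign, and then draw independent Poisson variables with means $\lambda(1\pm\Theta)/2$.

**Lemma C.2.** *For small $c_0$, there are finite measures $\nu_0,\nu_1$ on pairs $(\lambda,\theta)\in[\eta,\infty)\times(0,1]$ such that:*

1. *$\nu_0$ is supported on $\{\theta\le\vartheta\}$, and $\int\lambda\,d\nu_0\lesssim c_0nm_0$;*
2. *$\nu_1\ge(n/\eta)\delta_{(\eta,1)}$, and $\int\lambda\,d\nu_1\le2n$;*
3. *the numbers $c_{xy}=\int(g_{\lambda,\theta}-g_{\lambda,0})(x,y)\,d(\nu_1-\nu_0)$ satisfy $\sum_{x,y}2^{x+y}|c_{xy}|\lesssim c_0\sqrt n$.*

*Proof.* Write $N=x+y$. The difference $g_{\lambda,\theta}-g_{\lambda,0}$ vanishes for $N\le1$. For $N\ge2$,
$$
(g_{\lambda,\theta}-g_{\lambda,0})(x,y)=\frac{e^{-\lambda}\lambda^N}{x!\,y!}\,\theta^2\psi_{xy}(\theta).\tag{13}
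$$
Here $2^N\theta^2\psi_{xy}(\theta)$ is the even part of $(1+\theta)^x(1-\theta)^y$, minus one. The absolute values of its coefficients sum to at most $2^N$. So $\psi_{xy}$ is a polynomial of degree at most $N-2$ with $|\psi_{xy}|\le1$ on $[0,1]$.

If $\sqrt n\,\tau<1$, take $\nu_0=0$ and $\nu_1=(n/\eta)\delta_{(\eta,1)}$. By (13), the sum in part 3 is at most $(n/\eta)\sum_{N\ge2}(4\eta)^N/N!\lesssim n\eta\lesssim c_0\sqrt n$.

Now suppose $\sqrt n\,\tau\ge1$. Put $K=\lceil L\rceil$, $\Lambda=K/101$ and $\mathcal C=[\eta,\Lambda]\times[\vartheta/2,\vartheta]$. Note that $K\eta\le4c_0\tau$. Let $\mathcal G$ be the space of polynomials $G(\lambda,\theta)=\sum_{j<K}\lambda^ja_j(\theta)$ with $\deg a_j\le j$. We claim that
$$
|G(\eta,1)|\lesssim K\sup_{\mathcal C}|\lambda G|,\qquad G\in\mathcal G.\tag{14}
$$

We use two classical facts about a polynomial of degree at most $j$ (DeVore & Lorentz, 1993). On an interval of length $\Lambda$, its derivative is bounded by $2j^2/\Lambda$ times its supremum norm (Markov). If it is bounded by one on $[-1,1]$, then it is bounded by $(2z)^j$ at any $z\ge1$ (Chebyshev).

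Suppose $|\lambda G|\le1$ on $\mathcal C$. Fix $\theta\in[\vartheta/2,\vartheta]$, and let $\Phi(\lambda)=\lambda G(\lambda,\theta)$. Since $\Phi(0)=0$, Markov's inequality gives, for small $c_0$,
$$
\sup_{[0,\eta]}|\Phi|\le202K\eta\sup_{[0,\Lambda]}|\Phi|\le\tfrac12\sup_{[0,\Lambda]}|\Phi| .
$$
Hence $|\Phi|\le1$ on all of $[0,\Lambda]$. Iterating Markov's inequality yields $|a_j(\theta)|\le(202K)^{j+1}/(j+1)!$. Extrapolating from $[\vartheta/2,\vartheta]$ to $\theta=1$ costs a factor of at most $(8/\vartheta)^j$. Therefore
$$
|G(\eta,1)|\le202K\exp(1616K\eta/\vartheta).
$$
This proves (14), because $K\eta\le4c_0\tau\le4c_0\vartheta$.

By (14) and the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta=\zeta^+-\zeta^-$ on $\mathcal C$ with total variation $O(K)$ such that $G(\eta,1)=\int\lambda G\,d\zeta$ for all $G\in\mathcal G$. Define
$$
\nu_0=\frac{n\eta}{\lambda\theta^2}\,\zeta^+,\qquad\nu_1=\frac n\eta\,\delta_{(\eta,1)}+\frac{n\eta}{\lambda\theta^2}\,\zeta^- .
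$$
Parts 1 and 2 hold because $n\eta K/\vartheta^2\le4c_0nm_0$. By construction, $\int\lambda^2\theta^2G\,d(\nu_1-\nu_0)=0$ for $G\in\mathcal G$. Furthermore,
$$
\mathfrak m:=\int\lambda^2\theta^2\,d(\nu_0+\nu_1)\lesssim n\eta K^2\lesssim c_0n\tau K .
$$

Expand $e^{-\lambda}=\sum_l(-\lambda)^l/l!$ in (13), and write $j=N-2$. The terms with $j+l<K$ integrate to zero. Since $\sum_{x+y=N}1/(x!\,y!)=2^N/N!$,
$$
\sum_{x,y}2^{x+y}|c_{xy}|\le\mathfrak m\sum_{j+l\ge K}\frac{4^{j+2}\Lambda^{j+l}}{(j+2)!\,l!}\le8\mathfrak m\sum_{i\ge K}\frac{(5\Lambda)^i}{i!}\lesssim\mathfrak m\,e^{-2K}.
$$
The last step uses $i!\ge(i/e)^i$ and $5e/101<e^{-2}$. Part 3 follows from $Ke^{-K}\le1$ and $e^K\ge\sqrt n\,\tau$. ∎

**Step 3: Two priors.** Under prior $b\in\{0,1\}$, draw the pairs $(\lambda_i,\theta_i)$ independently from the following mixture.

- With probability $3n/k$, draw $\lambda_i\sim\mathrm{Exp}(1)$ and set $\theta_i=0$.
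- With subprobability $\nu_b/k$, draw $(\lambda_i,|\theta_i|)$ and give $\theta_i$ a fair sign.
- With subprobability $\nu_{1-b}/k$, draw a pair, keep its $\lambda_i$, and set $\theta_i=0$.
- Otherwise, set $\lambda_i=\theta_i=0$.

Each $\nu_b$ has mass at most $2n/\eta$, and $k\ge7n/\eta$, so this is well defined. The first component contributes mean $3n$ and variance at most $6n$ to $\sum_i\lambda_i$. Hence $\sum_i\lambda_i\ge2n$ with probability $1-O(1/n)$ under both priors.

Under prior 0, Lem. C.2(1) and Markov's inequality give $\sum_{i:\theta_i\ne0}\lambda_i\le nm_0$ with probability $1-O(c_0)$. The parameters are therefore explicable with probability $1-O(c_0+1/n)$.

Under prior 1, the component $(n/\eta)\delta_{(\eta,1)}$ contributes mean $n$ and variance at most $n\eta$ to $\sum_i\lambda_i|\theta_i|$. Also, $\mathbb E\sum_i\lambda_i\le7n$. So with probability $1-O(c_0+1/n)$, both $\sum_i\lambda_i|\theta_i|\ge n/2$ and $\sum_i\lambda_i\le n/c_0$. On this event, (11) gives
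$$
W_p^p(P_1,P_0)\ge(c_0h/32)^p\quad\text{under }P^\pi.\tag{15}
$$
Each $P^\pi$ belongs to $\mathcal P(r,s)$, because its nuisance errors are zero.

**Step 4: Indistinguishability.** Given the parameters, draw independent counts $N_i^\pm\sim\mathrm{Poisson}(\lambda_i(1\pm\theta_i)/2)$. Under prior $b$, the $k$ pairs of counts are independent with a common mass function $f_b$. By construction, $f_1(x,y)-f_0(x,y)=c_{xy}/k$. The exponential component gives
$$
f_0(x,y)\ge\frac{3n}k\binom{x+y}x2^{-2(x+y)-1}\ge\frac nk\,4^{-(x+y)} .
$$
By Lem. C.2(3),
$$
\chi^2(f_1\,\|\,f_0)\le\frac1{nk}\Big(\sum_{x,y}2^{x+y}|c_{xy}|\Big)^2\lesssim\frac{c_0^2}k .
$$
Hence $\mathrm{TV}(f_1^{\otimes k},f_0^{\otimes k})\lesssim c_0$.

The total count is at least $n$ with probability $1-O(1/n)$. On that event, list the counted strata in random order and keep the first $n$. Complete each to an observation by drawing $v$ uniformly and drawing $(A,Y)$ from the black box. This procedure does not use the parameters, and conditionally on them it produces $n$ independent draws from $P^\pi$.

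Suppose a test detects at separation $(c_0h/32)^p$, and apply it to this sample. By (12), it rejects with probability at most $\alpha+O(c_0+1/n)$ under prior 0. By (15), it rejects with probability at least $1-\alpha-O(c_0+1/n)$ under prior 1. These probabilities differ by $O(c_0)$, so $1-2\alpha\lesssim c_0+1/n$. This is false for a sufficiently small constant $c_0$ and all large $n$.

With $c_0$ fixed at such a value, we conclude that $\rho_n^*\ge(c_0h/32)^p\ge c\,h_*^p$. Together with Appx. C.2, this proves Thm. 3.1(1). ∎
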